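# Exact Limits of Mean-Square Consistency for Lazily Adapted Constant Kinky Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

*Lazily Adapted Constant Kinky Inference (LACKI)* is Lipschitz interpolation with a Hölder constant estimated from the data. It is known to learn continuous functions up to an error of the order of the noise bound, and it has been suggested that this error disappears in mean square when the noise is stochastic. We determine when it does. We consider the rule without prior bounds, with independent uniform inputs in $[0,1]^d$ and i.i.d. noise whose support has endpoints $\pm\bar e$.

For a fixed exponent $\alpha$ and the correct noise parameter $\lambda=2\bar e$, we give a necessary and sufficient condition for a bounded target to be learned. If the noise has mass of order $t^\eta$ within $t$ of each endpoint, all $\beta$-Hölder targets ($\beta\le\alpha$) are learned if and only if $\beta>\beta_*:=\alpha d/(2d+2\alpha\eta)$. We find the exact worst-case rate for $\beta_*<\beta<\alpha$ and show that the threshold doubles if the input distribution is arbitrary.

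No fixed parameters are consistent for all continuous targets. We characterise the deterministic parameter sequences that are. Some of them interpolate the data and need no knowledge of $\bar e$. Under the tail condition, all of them have at best a logarithmic rate at every non-constant Hölder target. The results for uniform inputs carry over to a scalar model-reference adaptive controller with periodic drift and a random reference.

## 1 Introduction

A controller that cancels unknown dynamics with a learned model inherits the errors of that model. If the measurements are noisy, we would like these errors to vanish as data accumulates.

*Lipschitz interpolation* and *nonlinear set membership* methods [2, 13, 16] predict the midpoint of the values that are compatible with the data and with a given Lipschitz constant. Calliess [5] (see also [6]) dispensed with prior knowledge of the constant. His LACKI rule uses a variant of Strongin's estimate [15]: the smallest $\alpha$-Hölder constant that explains the data up to a slack $\lambda$. For noise bounded by $\bar e$ and $\lambda=2\bar e+q$ with $q>0$, it learns every continuous target on a compact set up to an error of $2\bar e+3q/2$ [5, Thm. 2.14].

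In the simulations of [5], the choice $\lambda=2\bar e$ does much better and appears to smooth out independent noise. The conclusions of that paper therefore suggest that mean-square consistency could be proved by adapting the analysis of nearest-neighbour regression in [8]. The closest subsequent work is that of Huang, Roberts and Calliess [10]. They prove consistency of LACKI for targets that are Lipschitz relative to the metric employed by the rule, which here means $\alpha$-Hölder. They also give upper bounds on rates when a valid constant is known. For such targets the estimated constant remains bounded. This leaves open all rougher targets, which are the subject of the universality theorem.

We show that for these targets the answer depends on a few exceptionally close pairs of inputs. A single pair can inflate the estimated constant so much that the rule copies the noise of the nearest neighbour throughout the domain. With the setting and noise conditions of Sec. 2.1, our results are as follows.

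- For fixed $\alpha$ and $\lambda=2\bar e$, we identify the set of bounded targets for which LACKI is consistent (Thm. 2.5).
- For the same parameters and polynomial noise tails, we obtain sharp Hölder thresholds and matching rate bounds (Thms. 2.7 and 2.9). For example, let $d=\alpha=1$ and let inputs and noise be uniform. Then LACKI learns all $\beta$-Hölder targets exactly when $\beta>1/4$.
- We determine all deterministic sequences $(\alpha_n,\lambda_n)$ that are consistent for every continuous target (Thm. 2.10). The exponent must vanish, with $\alpha_n\log n\to\infty$ and $\alpha_n=O(\log\log n/\log n)$.
- For polynomial noise tails, no such sequence has a polynomial rate at even one non-constant Hölder target (Thm. 2.12).

The paper is organised as follows. Sec. 2 recalls the rule and contains the regression results. Sec. 3 applies them to model-reference adaptive control, and Sec. 4 concludes. The appendix discusses further related work and proves three auxiliary lemmas.

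## 2 Kinky inference with lazily adapted constants under stochastic noise

### 2.1 The inference rule

**Setting.** Let $\mathcal X=[0,1]^d$ carry the metric $\mathfrak d(x,x')=\|x-x'\|_\infty$. Unless stated otherwise, $\mu$ is the uniform distribution on $\mathcal X$. Closed balls then satisfy
$$r^d\le\mu(\mathfrak B(x,r))\le(2r)^d\qquad(0\le r\le1).$$
The target $f:\mathcal X\to\mathbb R$ is bounded and Borel measurable. We observe
$$y_i=f(s_i)+\nu_i,\qquad i=1,\dots,n,$$
where the $s_i$ have law $\mu$, the $\nu_i$ are copies of a variable $\nu$, and all of these are independent. Throughout, we assume $|\nu|\le\bar e$ with $\bar e>0$, and
$$p(t):=\min\{\Pr[\nu\ge\bar e-t],\ \Pr[\nu\le-\bar e+t]\}>0\qquad\text{for all }t>0 .$$
We call such noise *admissible*. This is the standing noise assumption of [10]. The noise has *tail exponent* $\eta\ge0$ if both probabilities above lie between $ct^\eta$ and $Ct^\eta$ for $0<t\le1$. Uniform noise has $\eta=1$. Here and below, $c$ and $C$ denote positive constants that do not depend on $n$.

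**Definition 2.1 (LACKI rule [5]).** For $\alpha\in(0,1]$ and $\lambda\ge0$, let
$$L(n)=\max\Big\{0,\ \max_{\mathfrak d(s_i,s_j)>0}\frac{|y_i-y_j|-\lambda}{\mathfrak d(s_i,s_j)^\alpha}\Big\}.$$
For a query $x$, write $r_i=\mathfrak d(x,s_i)$. The ceiling, the floor and the predictor are
$$\mathfrak u(x)=\min_i\big(y_i+L(n)r_i^\alpha\big),\qquad \mathfrak l(x)=\max_i\big(y_i-L(n)r_i^\alpha\big),\qquad \hat f_n=\frac{\mathfrak u+\mathfrak l}2 .$$

This is the rule of [5] without prior bounds on the target or on its constant, as in the universality theorem of that paper. A *schedule* is a deterministic sequence $(\alpha_n,\lambda_n)$ of parameters, the $n$th pair being used at sample size $n$.

**Learning.** We measure performance by the risk
$$\mathcal R_n(f)=\mathbb E\int(\hat f_n-f)^2\,d\mu .$$
The rule is *consistent* for $f$ if $\mathcal R_n(f)\to0$. A schedule is *universal* if it is consistent for every continuous $f$. We will use the abbreviations
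$$V=\sup f-\inf f+2\bar e,\qquad \theta_n=n^{-\alpha_n/d},\qquad \tau_n=\alpha_n\theta_nL(n).$$

### 2.2 Properties

The idea behind the analysis is as follows. The neighbours of a query lie at distances of order $n^{-1/d}$, so their penalties $L(n)r_i^\alpha$ differ by amounts of order $\tau_n$. If $\tau_n$ is small, ceiling and floor can choose among many neighbours. They select noise values near $-\bar e$ and $\bar e$, which cancel. If $\tau_n$ is large, both select the nearest neighbour. We now make this precise.

**Lemma 2.2 (Deterministic properties).**

(a) We have $\min_iy_i\le\hat f_n\le\max_iy_i$. In particular, $|\hat f_n-f|\le V$.

(b) If the inputs are distinct or $\lambda\ge2\bar e$, then $\mathfrak l-\lambda/2\le\hat f_n\le\mathfrak u+\lambda/2$.

(c) If $L(n)(r_i^\alpha-r_k^\alpha)\ge V$ for all $i\ne k$, then $\hat f_n(x)=y_k$.

*Proof.* (a) If $i$ attains $\mathfrak u(x)$, then $\mathfrak l(x)\ge y_i-L(n)r_i^\alpha$ gives $\hat f_n(x)\ge y_i$. The upper bound is symmetric.

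(b) For all $i,j$, we have $y_j-y_i\le\lambda+L(n)\mathfrak d(s_i,s_j)^\alpha\le\lambda+L(n)(r_i^\alpha+r_j^\alpha)$. Hence $\mathfrak l-\mathfrak u\le\lambda$.

(c) Any two observations differ by at most $V$, so $k$ attains both $\mathfrak u(x)$ and $\mathfrak l(x)$. ∎

By (a) and dominated convergence, consistency follows once $\hat f_n(x)\to f(x)$ in probability for $\mu$-almost every $x$.

**Lemma 2.3 (Smoothing).** Fix $\alpha$, let $\lambda=2\bar e$, and suppose $\tau_n\to0$ in probability. Then $\mathcal R_n(f)\to0$. If $f$ is continuous, this holds for every input distribution $\mu$ on $\mathcal X$.

*Proof.* Fix $t>0$. For $\mu$-almost every $x$ there is $c_x>0$ such that, for all small $r$,
$$\mu\{s\in\mathfrak B(x,r):|f(s)-f(x)|\le t\}\ge c_xr^d .$$
For uniform $\mu$ this follows from Lebesgue's differentiation theorem. For general $\mu$ and continuous $f$ it follows from the standard fact that $\liminf_{r\to0}\mu(\mathfrak B(x,r))/r^d>0$ for $\mu$-almost every $x$ [12, Thm. 2.12].

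Fix $R\ge1$. For large $n$, with probability at least $1-2\exp(-c_xp(t)R^d)$, the ball $\mathfrak B(x,Rn^{-1/d})$ contains samples with
$$y_i\le f(x)-\bar e+2t\qquad\text{and}\qquad y_j\ge f(x)+\bar e-2t .$$
Their penalties are at most $R^\alpha\tau_n/\alpha$, which is below $t$ with probability tending to one. In that event, Lem. 2.2(b) gives $|\hat f_n(x)-f(x)|\le3t$. Now let $R\to\infty$. ∎

**Lemma 2.4 (Overfitting).** For any schedule, the following statements hold along any subsequence of sample sizes.

(a) If $\Pr[\tau_n\ge c]\ge c$ for some $c>0$, then $\liminf\mathcal R_n(f)>0$.

(b) If $\tau_n\to\infty$ in probability, then $\mathcal R_n(f)\to\mathbb E\nu^2$. This holds for every $\mu$ that has a density.

*Proof.* (a) Put $R=\exp(V/c)$ and define the following sets of input-noise pairs:
$$D_x=\{(s,\nu):\mathfrak d(s,x)\le Rn^{-1/d}\},$$
$$A_x=\{(s,\nu):\mathfrak d(s,x)\le n^{-1/d},\ |f(s)+\nu-f(x)|\ge\bar e/2\}.$$
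Whatever the sign of $f(s)-f(x)$, one of the two noise tails produces the required deviation. Thus $\Pr[A_x]\ge p(\bar e/2)/n$, while $\Pr[D_x]\le(2R)^d/n$.

Let $G_n$ be the set of $x$ for which $D_x$ contains exactly one sample and this sample lies in $A_x$. By Lem. A.2, there is $c'>0$ with $\Pr[\mu(G_n)\ge c']\to1$. Suppose that $\tau_n\ge c$, that $x\in G_n$ and that $k$ is the sample in $A_x$. For $i\ne k$,
$$L(n)(r_i^{\alpha_n}-r_k^{\alpha_n})\ge L(n)\theta_n(R^{\alpha_n}-1)\ge\tau_n\log R\ge V .$$
So $\hat f_n(x)=y_k$. It follows that $\mathcal R_n(f)\ge(c-o(1))\,c'\bar e^2/4$.

(b) Let $\varphi$ be the density. Fix an interior point $x$ that is a Lebesgue point of $\varphi$ and of $f$, with $\varphi(x)>0$. Let $v_1\le v_2$ be the two smallest of the numbers $n^{1/d}r_i$. Since $n\mu(\mathfrak B(x,vn^{-1/d}))\to\varphi(x)(2v)^d$, the pair $(v_1,v_2)$ converges in law to the first two points of a Poisson process. These are finite and distinct. The gap between the two smallest penalties is
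$$\tau_n\int_{v_1}^{v_2}v^{\alpha_n-1}dv\ \ge\ \tau_n\frac{v_2-v_1}{\max\{1,v_2\}},$$
which tends to infinity in probability. Hence, with probability tending to one, $\hat f_n(x)=f(s_k)+\nu_k$ for the nearest neighbour $s_k$.

The variable $\nu_k$ has the law of $\nu$. Moreover, $f(s_k)\to f(x)$ in probability. Indeed,
$$\Pr[|f(s_k)-f(x)|>t]\le\Pr[v_1>R]+n\,\mu\{s\in\mathfrak B(x,Rn^{-1/d}):|f(s)-f(x)|>t\},$$
and the last term vanishes for each fixed $R$ by the choice of $x$. Dominated convergence completes the proof. ∎

### 2.3 Consistency with fixed parameters

In this subsection, $\alpha$ is fixed and the slack has its recommended value $\lambda=2\bar e$.

#### 2.3.1 The learnable targets

For $K>0$, define
$$\Phi_f(K)=K^{2d/\alpha}\,\Pr\big[\,|y_1-y_2|>2\bar e+K\mathfrak d(s_1,s_2)^\alpha\big].$$

**Theorem 2.5 (Characterisation of consistency).** For every admissible noise law and every bounded Borel target $f$, LACKI is consistent for $f$ if and only if $\Phi_f(K)\to0$ as $K\to\infty$. If $\Phi_f(K)\to\infty$, then $\mathcal R_n(f)\to\mathbb E\nu^2$.

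*Proof.* We have $L(n)>K$ exactly when some pair of samples satisfies the inequality in the definition of $\Phi_f(K)$. If $\Phi_f\to0$, the union bound gives, for every $t>0$,
$$\Pr[L(n)>tn^{\alpha/d}]\le t^{-2d/\alpha}\Phi_f(tn^{\alpha/d})\to0 .$$
So Lem. 2.3 applies.

For the converse, note that the inputs of such a pair are within $(V/K)^{1/\alpha}$ of each other. Lem. A.1 therefore yields
$$\Pr[L(n)>K]\ge\frac{\bar N}{\bar N+1+2^{d+1}n(V/K)^{d/\alpha}},\qquad \bar N=\binom n2K^{-2d/\alpha}\Phi_f(K).\tag{1}$$
Suppose $\Phi_f(K)\ge c$ along a sequence $K\to\infty$, and take $n=\lceil K^{d/\alpha}\rceil$. Then the lower bound in (1) stays away from zero, and $L(n)>K$ implies $\tau_n\ge\alpha/2$. By Lem. 2.4(a), the rule is inconsistent.

Finally, if $\Phi_f\to\infty$, apply (1) with $K=tn^{\alpha/d}$ for arbitrary fixed $t$. This shows $\tau_n\to\infty$ in probability, and Lem. 2.4(b) applies. ∎

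The targets that are learned regardless of the noise law can be described by their difference quotient $Q_f(x,x')=|f(x)-f(x')|/\mathfrak d(x,x')^\alpha$.

**Corollary 2.6.** LACKI is consistent for a bounded Borel target $f$ under every admissible noise law if and only if
$$K^{2d/\alpha}(\mu\otimes\mu)\{Q_f>K\}\to0\qquad(K\to\infty).\tag{2}$$
In particular, it suffices that $Q_f\in L^{2d/\alpha}(\mu\otimes\mu)$, that is, that $f$ belongs to the fractional Sobolev space $W^{\alpha/2,\,2d/\alpha}$.

*Proof.* The expression in (2) is always at least $\Phi_f(K)$. For noise uniform on $\{-\bar e,\bar e\}$, it is at most $4\Phi_f(K)$. It is also at most the integral of $Q_f^{2d/\alpha}$ over $\{Q_f>K\}$. ∎

#### 2.3.2 Hölder targets: threshold and rates

Let $\mathfrak H_\beta$ be the set of functions with $|f(x)-f(x')|\le\mathfrak d(x,x')^\beta$ for all $x,x'$. For $\beta<1$, our hard example is the Weierstrass function of the first coordinate,
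$$f_\beta(x)=a\sum_{k\ge1}2^{-\beta k}\cos(2\pi2^kx_1).$$
Since $\sum_k2^{-\beta k}\min\{2,2\pi2^kz\}\le Cz^\beta$, we can fix $a\in(0,1]$ so that $f_\beta\in\mathfrak H_\beta$. Put
$$\beta_*=\frac{\alpha d}{2(d+\alpha\eta)},\qquad\gamma=\frac{2(\beta-\beta_*)}{d+2\beta\eta}.$$

**Theorem 2.7 (Sharp threshold and rate).** Let the noise have tail exponent $\eta$, and let $0<\beta<\alpha$.

**(A)** If $\beta<\beta_*$, then $\mathcal R_n(f_\beta)\to\mathbb E\nu^2$. If $\beta=\beta_*$, then $\liminf\mathcal R_n(f_\beta)>0$.

**(B)** If $\beta>\beta_*$, then for all large $n$,
$$c\,n^{-2\gamma}\le\mathcal R_n(f_\beta)\le\sup_{f\in\mathfrak H_\beta}\mathcal R_n(f)\le C\,n^{-2\gamma}.$$
The last inequality also holds for $\beta=\alpha$.

*Proof.* Set $\delta=n^{-2/(d+2\beta\eta)}$ and $K=\delta^{\beta-\alpha}\ge1$. Comparing exponents gives
$$Kn^{-\alpha/d}=n^{-\gamma(d+\alpha\eta)/d}.\tag{3}$$

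*(i) The estimate $L(n)$ is at most of order $K$.* Let $f\in\mathfrak H_\beta$ and $t\ge1$. Suppose a pair at distance $r$ forces $L(n)>tK$. Then $r^\beta>tKr^\alpha$, so $r<\delta':=t^{-1/(\alpha-\beta)}\delta$. Moreover, the two noise values differ by more than $2\bar e-\delta'^\beta$, so each is within $\delta'^\beta$ of an endpoint. By the union bound,
$$\Pr[L(n)>tK]\le Cn^2\delta'^{\,d+2\beta\eta}=Ct^{-\kappa},\qquad\kappa=\frac{d+2\beta\eta}{\alpha-\beta}.\tag{4}$$

*(ii) For $f_\beta$, it is at least of order $K$.* Fix $M\ge1$. For large $n$, choose $k$ such that $\delta_k=2^{-k-1}\in[M\delta,2M\delta)$. Apply Lem. A.3 with $a_k=a2^{-\beta k}$, $m_k=2^k$ and $\Lambda=1/a$. It shows that the expected number of pairs with
$$\mathfrak d(s_i,s_j)\le\delta_k,\qquad|y_i-y_j|\ge2\bar e+a_k/4$$
is at least $cM^{d+2\beta\eta}$, with $c$ independent of $M$.

Given one member of such a pair, the other must lie within $\delta_k$ of it and have noise within $\delta_k^\beta$ of an endpoint. So the quantity $q$ of Lem. A.1 satisfies $nq\le Cn\delta_k^{d+\beta\eta}=O(\delta^{d/2})\to0$. By that lemma, such a pair exists with probability at least $1-CM^{-d}-o(1)$. It forces $L(n)\ge cM^{\beta-\alpha}K$.

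Together with (4), this shows that for every $\epsilon>0$ there are $0<c_1\le1\le c_2$ such that
$$\Pr[c_1K\le L(n)\le c_2K]\ge1-\epsilon\qquad\text{for all large }n.\tag{5}$$
Part (A) now follows from (3), (5) and Lem. 2.4.

*(iii) The relevant scales.* From now on, $\gamma>0$. Define $\rho=n^{-\gamma}$ and $h=(\rho/K)^{1/\alpha}$. Both tend to zero, and (3) gives
$$Kh^\alpha=\rho,\qquad nh^d\rho^\eta=1 .$$
The increasing function $r\mapsto nr^d(Kr^\alpha)^\eta$ equals $1$ at $h$ and $\delta^{d/2}\le1$ at $\delta$. Hence $\delta\le h$ and $\delta^\beta=K\delta^\alpha\le\rho$. For $\epsilon\in(0,1]$, the inequality $r^\beta>\epsilon Kr^\alpha$ implies $r<\epsilon^{-1/(\alpha-\beta)}\delta$. Therefore
$$r^\beta\le\epsilon Kr^\alpha+C_\epsilon\rho\qquad(r\ge0),\qquad\text{with }C_1=1.\tag{6}$$

*(iv) Upper bound.* Let $f\in\mathfrak H_\beta$ and $W=\min_i(\nu_i+\bar e+Kr_i^\alpha)$. By Lem. 2.2(b) and (6),
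$$\hat f_n(x)-f(x)\le\min_i\big(\nu_i+\bar e+r_i^\beta+L(n)r_i^\alpha\big)\le\rho+\Big(1+\frac{L(n)}K\Big)W.\tag{7}$$
We claim that $\Pr[W>(2\bar e+2)t\rho]\le\exp(-ct^{d/\alpha})$ for $t\ge1$.

- If $t^{1/\alpha}h\le1$, any sample in $\mathfrak B(x,t^{1/\alpha}h)$ with $\nu_i+\bar e\le\rho$ gives $W\le2t\rho$. The probability that there is none is at most $\exp(-cnt^{d/\alpha}h^d\rho^\eta)=\exp(-ct^{d/\alpha})$.
- If $t^{1/\alpha}h>1$, then $t\rho>K\ge1$, and so $W\le2\bar e+K\le(2\bar e+1)t\rho$.

Thus every moment of $W/\rho$ is bounded uniformly in $n$ and $x$. The condition $\gamma>0$ is equivalent to $\kappa>2d/\alpha$, so $\kappa>2$. By (4), some moment of $L(n)/K$ of order greater than two is bounded, uniformly over $\mathfrak H_\beta$. Hölder's inequality now bounds the second moment of the right-hand side of (7) by $C\rho^2$. The bound for $f-\hat f_n$ is symmetric.

If $\beta=\alpha$, then $K=1$, $L(n)\le1$, and (6) is trivial for $\epsilon=1$. So the same argument applies.

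*(v) Lower bound.* Let $f=f_\beta$ and take $c_1,c_2$ from (5) with $\epsilon=1/2$. Choose $R\ge1$ such that
$$\min\{R,\,c_1R^\alpha/2\}-C_{c_1/2}\ge5+c_2 .$$
Define
$$A_x=\{\mathfrak d(s,x)\le h,\ \nu\ge\bar e-\rho\},\qquad D_x=A_x\cup\{\mathfrak d(s,x)\le Rh,\ \nu\le-\bar e+R\rho\}.$$
Both sets have probability of order $h^d\rho^\eta=1/n$. Let $G_n$ be the set given by Lem. A.2. For large $n$, with probability at least $1/3$, both $\mu(G_n)\ge c'$ and the event in (5) hold. In that case, let $x\in G_n$.

The sample in $A_x$ and the bound $h^\beta\le2\rho$ give
$$\mathfrak l(x)\ge f(x)+\bar e-(3+c_2)\rho .$$
For large $n$, every sample satisfies $\nu_i>-\bar e+R\rho$ or $r_i>Rh$. So (6) gives, for all $i$,
$$y_i+L(n)r_i^\alpha\ge f(x)+\nu_i+\tfrac{c_1}2Kr_i^\alpha-C_{c_1/2}\,\rho\ge f(x)-\bar e+(5+c_2)\rho .$$
Hence $\hat f_n-f\ge\rho$ on $G_n$, and $\mathcal R_n(f_\beta)\ge c'\rho^2/3$. ∎

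**Remark 2.8.** Since $\beta_*$ increases strictly with $\alpha$, any overstatement of the exponent costs a power of $n$ in the worst case. For example, let $d=\eta=1$ and $\beta=1/2$. The choice $\alpha=1/2$ gives risk $O(n^{-2/3})$, whereas the usual choice $\alpha=1$ gives worst-case risk of exact order $n^{-1/2}$.

#### 2.3.3 Arbitrary input distributions

The nearest-neighbour guarantees of [8] hold for every input distribution. If we ask the same of LACKI, the threshold doubles, and a single cusp serves as a counterexample.

**Theorem 2.9 (Distribution-free threshold).** Let the noise have tail exponent $\eta$, and let $0<\beta\le\alpha$. LACKI is consistent for every $f\in\mathfrak H_\beta$ and every input distribution $\mu$ on $\mathcal X$ if and only if $\beta\ge2\beta_*$. If $\beta<2\beta_*$, there is an input density for which $f(x)=\|x\|_\infty^\beta$ satisfies $\mathcal R_n(f)\to\mathbb E\nu^2$.

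*Proof.* The condition $\beta\ge2\beta_*$ is equivalent to $\alpha\beta\eta\ge d(\alpha-\beta)$. Assume that it holds. If $\beta=\alpha$, then $L(n)\le1$ and Lem. 2.3 applies. Otherwise, fix $t>0$ and let $\delta=(tn^{\alpha/d})^{-1/(\alpha-\beta)}$. As in (4),
$$\Pr[L(n)>tn^{\alpha/d}]\le Cn^2\delta^{2\beta\eta}\,\Pr[0<\mathfrak d(s_1,s_2)<\delta].$$
By assumption, $n^2\delta^{2\beta\eta}$ is bounded. The last probability tends to zero for every $\mu$. So Lem. 2.3 applies again.

If the condition fails, choose $\zeta>0$ with $\alpha(2\zeta+\beta\eta)<d(\alpha-\beta)$. Let $\mu$ have density $(\zeta/d)\|x\|_\infty^{\zeta-d}$, so that $\mu(\mathfrak B(0,r))=r^\zeta$ for $r\le1$. Put $\delta=n^{-1/(2\zeta+\beta\eta)}$ and $b=(2^{-\beta}-4^{-\beta})/4$. Each of the sets
$$\{\|s\|_\infty\le\delta/4,\ \nu\le-\bar e+b\delta^\beta\},\qquad\{\delta/2\le\|s\|_\infty\le\delta,\ \nu\ge\bar e-b\delta^\beta\}$$
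has probability at least $c\delta^{\zeta+\beta\eta}=c\delta^{-\zeta}/n$. So, with probability tending to one, both contain a sample. Then $L(n)\ge2b\delta^{\beta-\alpha}$, which grows faster than $n^{\alpha/d}$ by the choice of $\zeta$. Lem. 2.4(b) completes the proof. ∎

### 2.4 Universality

We return to uniform inputs and allow both parameters to depend on $n$. The universality theorem of [5] suggests keeping $\alpha$ fixed and letting $\lambda_n$ decrease slowly to $2\bar e$. The next theorem shows that this fails, however slow the decrease. Write
$$\sigma_n=\alpha_n/\theta_n=\alpha_nn^{\alpha_n/d}.$$

**Theorem 2.10 (The universal schedules).** For any admissible noise law, a schedule is universal if and only if all of the following hold:

1. $\limsup\lambda_n\le2\bar e$;
2. $\alpha_n\log n\to\infty$, that is, $\theta_n\to0$;
3. $\sup_n\sigma_n<\infty$;
4. $(2\bar e-\lambda_n)_+\,\sigma_n\to0$.

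*Proof.* **Sufficiency.** Let $f$ be continuous, with modulus of continuity $\omega$.

We first show that $\tau_n\to0$ in probability. Fix $\epsilon,r\in(0,1)$. With probability at least $1-(2\epsilon)^d$, all inputs are more than $\epsilon n^{-2/d}$ apart. A pair at distance at most $r$ then contributes at most $(\omega(r)+(2\bar e-\lambda_n)_+)/(\epsilon\theta_n^2)$ to $L(n)$. Any other pair contributes at most $V/r$. Thus
$$\tau_n\le\frac{\sigma_n\big(\omega(r)+(2\bar e-\lambda_n)_+\big)}\epsilon+\frac{V\theta_n}r .$$
The claim follows from conditions 2–4 on letting $n\to\infty$, then $r\to0$, then $\epsilon\to0$.

Now fix $x$, $t>0$ and $R\ge1$. With probability at least $1-(2/R)^d-2\exp(-p(t/2)R^d)-o(1)$, the following all hold:

- $\tau_nR\le t$;
- every $r_i$ is at least $n^{-1/d}/R$;
- $\mathfrak B(x,Rn^{-1/d})$ contains samples with $y_i\le f(x)-\bar e+t$ and $y_j\ge f(x)+\bar e-t$.

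As $R$ is arbitrary, it suffices to show that $|\hat f_n(x)-f(x)|\le4t$ on this event, for large $n$.

Let $\Pi=L(n)\theta_n$. We have $R^{-\alpha_n}\ge1-\alpha_nR$ and $R^{\alpha_n}\le1+\alpha_nR$. So every penalty is at least $\Pi-t$, and the penalties of the two special samples are at most $\Pi+t$. In particular,
$$\mathfrak u(x)\le f(x)-\bar e+\Pi+2t,\qquad\mathfrak l(x)\ge f(x)+\bar e-\Pi-2t.\tag{8}$$

*Case $\Pi\le t$.* By condition 1, $\lambda_n\le2\bar e+2t$ for large $n$. Then (8) and Lem. 2.2(b) give $|\hat f_n(x)-f(x)|\le4t$.

*Case $\Pi>t$.* Fix $r\in(0,1)$ with $\omega(r)\le t$. By condition 2, for large $n$ every sample with $r_i>r$ has penalty at least
$$\Pi r/\theta_n\ge\Pi+t(r/\theta_n-1)\ge\Pi+V .$$
Every other sample has $|y_i-f(x)|\le\bar e+t$. It follows that
$$\mathfrak u(x)\ge f(x)-\bar e+\Pi-2t,\qquad\mathfrak l(x)\le f(x)+\bar e-\Pi+2t .$$
Together with (8), this gives $|\hat f_n(x)-f(x)|\le2t$, since $\Pi$ cancels in the average.

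**Necessity of condition 1.** Suppose $\lambda_n\ge2\bar e+q$ along a subsequence, with $q>0$. Take a non-constant continuous $f$ with oscillation at most $q$. Then $L(n)=0$, so $\hat f_n$ is constant. The risk is at least the variance of $f(s_1)$.

**Necessity of condition 2.** Suppose $\theta_n\ge\theta>0$ along a subsequence. Then $\alpha_n\to0$ along it. Put $J=(4\bar e+3)\theta^{-3}$. Take a continuous $f:\mathcal X\to[0,J]$ that equals $0$ on one nonempty open set and $J$ on another. Choose $r\in(0,1)$ with $\omega(r)\le1$.

With probability tending to one, all inputs are at least $n^{-3/d}$ apart. For large $n$ this implies
$$L(n)\le\max\{(1+2\bar e)\theta^{-3},\ (J+2\bar e)r^{-\alpha_n}\}\le J+2\bar e+1 .$$
Let $f(x)=0$. With probability tending to one, all $r_i\ge n^{-2/d}$ and some sample has $f(s_j)=J$. Then $\mathfrak u(x)\ge-\bar e+L(n)\theta^2$ and $\mathfrak l(x)\ge J-\bar e-L(n)$. Therefore
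$$2\hat f_n(x)\ge J-2\bar e-(J+2\bar e+1)(1-\theta^2)\ge J\theta^2-4\bar e-1\ge2 .$$
So the rule is inconsistent for $f$.

**Necessity of condition 3.** We may assume condition 1. Suppose $\sigma_n$ is unbounded. For $k\ge1$, put
$$a_k=2^{-k},\qquad\Lambda_k=2^{k+1},\qquad\pi_k=\frac{p(a_k/8)^2}{4\Lambda_k^2},\qquad M_k=(k/\pi_k)^{1/d}\ge1 .$$
We choose sample sizes $n_1<n_2<\cdots$ and set $m_k=\lfloor n_k^{2/d}/(2M_k)\rfloor$ and $\delta_k=1/(2m_k)$. With $m_0=0$, we can choose each $n_k$ so that
$$m_k>m_{k-1},\quad\delta_k\le\frac1{4\Lambda_k^2},\quad n_k(2\delta_k)^d\le1,\quad\lambda_{n_k}\le2\bar e+\frac{a_k}8,\quad\sigma_{n_k}\ge\frac{16kM_k}{a_k}.$$
Note that $M_kn_k^{-2/d}\le\delta_k\le2M_kn_k^{-2/d}$.

The target $f(x)=\sum_ka_k\cos(2\pi m_kx_1)$ is continuous, and its increments are at most $2=\Lambda_ka_k$. Consider the pairs among the first $n_k$ samples with $\mathfrak d(s_i,s_j)\le\delta_k$ and $|y_i-y_j|\ge2\bar e+a_k/4$. By Lem. A.3, their expected number is at least $n_k^2\pi_k\delta_k^d/4\ge k/4$. By Lem. A.1, one exists with probability at least $k/(k+12)$. In that event,
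$$L(n_k)\ge\frac{a_k}{16M_k\theta_{n_k}^2},\qquad\text{and so}\qquad\tau_{n_k}\ge\frac{a_k\sigma_{n_k}}{16M_k}\ge k .$$
Lem. 2.4(b) gives $\mathcal R_{n_k}(f)\to\mathbb E\nu^2>0$.

**Necessity of condition 4.** We may assume condition 3. Suppose $(2\bar e-\lambda_n)\sigma_n\ge c$ along a subsequence. Along it, $\sigma_n\ge c/(2\bar e)$, and $2\bar e-\lambda_n\ge4b$ for some $b>0$.

Take $f=0$ and consider the pairs with $\mathfrak d(s_i,s_j)\le n^{-2/d}$ and $|\nu_i-\nu_j|\ge2\bar e-2b$. In Lem. A.1 we have $\bar N\ge p(b)^2/4$ and $nq\le2^d/n$. So such a pair exists with probability bounded away from zero. It forces $L(n)\ge2b\theta_n^{-2}$, and hence $\tau_n\ge2b\sigma_n\ge bc/\bar e$. By Lem. 2.4(a), the rule is inconsistent. ∎

**Example 2.11.**

- A fixed exponent violates condition 3, whatever the sequence $\lambda_n$.
- With $\lambda_n=2\bar e$, the choice $\alpha_n=c\log\log n/\log n$ (for large $n$) is universal if and only if $0<c<d$.
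- The schedule $\lambda_n=0$, $\alpha_n=\sqrt{\log\log n}/\log n$ is universal for every dimension and every admissible noise law. It uses no knowledge of $\bar e$. It also interpolates the noisy data exactly, by Lem. 2.2(b) and $\mathfrak u(s_i)\le y_i\le\mathfrak l(s_i)$.

Our last regression result shows that all universal schedules converge slowly, even on linear targets.

**Theorem 2.12 (The price of universality).** Let the noise have tail exponent $\eta$. For every universal schedule and every non-constant target $f$ that is Hölder continuous with some exponent $\beta>0$, we have
$$\mathcal R_n(f)\ge c\,(\log n)^{-4-2\eta}\qquad\text{for all large }n .$$

*Proof.* Let $J=\max f-\min f$ and $t_n=J\alpha_n\theta_n/8=J\alpha_n^2/(8\sigma_n)$. Conditions 2 and 3 give $t_n\to0$ and $t_n\ge c(\log n)^{-2}$. They also give $n^{\alpha_n/d}=\sigma_n/\alpha_n\le C\log n$, so $\alpha_n=O(\log\log n/\log n)$.

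With probability at least $1-2e^{-cn}$, some observation is at least $\max f+\bar e-J/32$ and another is at most $\min f-\bar e+J/32$. By condition 1, $\lambda_n\le2\bar e+J/16$ for large $n$. Then $L(n)\ge7J/8$.

Let $U$ be the nonempty open set where $f$ differs from $(\max f+\min f)/2$ by less than $J/4$. Fix $x\in U$, so that $|f(s)-f(x)|\le3J/4$ for all $s$. Consider the event that $\mathfrak B(x,3n^{-1/d})$ contains exactly one sample $k$, and that $r_k\le n^{-1/d}$ and $\nu_k\ge\bar e-t_n$. Its probability is at least $p(t_n)(1-6^d/n)^{n-1}\ge ct_n^\eta$.

Suppose this event occurs and $L(n)\ge7J/8$. Put $\epsilon_n=(\log n)^{-3/\beta}$. For large $n$, we have $|f-f(x)|\le t_n$ on $\mathfrak B(x,\epsilon_n)$. Hence $y_k\ge f(x)+\bar e-2t_n$. We claim that, for all $i$,
$$y_i+L(n)(r_i^{\alpha_n}-r_k^{\alpha_n})\ge f(x)-\bar e+4t_n.\tag{9}$$

- For $i=k$, this holds because $t_n\to0$.
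- If $i\ne k$ and $r_i\le\epsilon_n$, the difference of penalties is at least $L(n)\theta_n(3^{\alpha_n}-1)\ge7t_n$, and $y_i\ge f(x)-\bar e-t_n$.
- If $r_i>\epsilon_n$, the difference is at least $\frac78J(\epsilon_n^{\alpha_n}-\theta_n)$, which tends to $\frac78J$, and $y_i\ge f(x)-\bar e-\frac34J$.

Combining (9) with $\mathfrak l(x)\ge y_k-L(n)r_k^{\alpha_n}$ gives $\hat f_n(x)-f(x)\ge t_n$. All estimates are uniform in $x\in U$. Thus $\mathcal R_n(f)\ge\mu(U)\,t_n^2\,(ct_n^\eta-2e^{-cn})$, which proves the theorem. ∎

## 3 LACKI and model-reference adaptive control

We now show that these limits also occur in closed loop. Our results for uniform inputs hold, with the same proofs, on the circle $\mathbb R/\mathbb Z$ with its usual metric. Indeed, the ball estimates and differentiation theorems are unchanged, and the targets constructed for Thms. 2.7 and 2.10 are periodic or can be chosen so.

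Consider the scalar plant
$$x_{n+1}=f(x_n)+u_n+\nu_n,$$
where the drift $f$ is bounded, Borel and $1$-periodic, as is natural for an angular state. The noise is i.i.d. and admissible. The reference values $\xi_n$ are i.i.d. uniform on $[0,1]$, independent of the noise and known one step ahead. Let $x_1=\xi_1$, and let $e_n=\xi_n-x_n$ be the tracking error.

Following [5], we cancel the drift with the learned model and impose stable linear error dynamics:
$$u_n=\xi_{n+1}-Me_n-\hat f_{n-1}(x_n),\qquad|M|<1 .$$
Here $\hat f_0=0$, and $\hat f_n$ is the LACKI predictor on the circle trained on the pairs $(x_i,\,x_{i+1}-u_i)$, $i\le n$. Let $e_n^\circ$ be the tracking error of the same controller with $f$ in place of $\hat f_{n-1}$.

**Theorem 3.1 (Tracking).** In this setting, for any schedule, $\mathbb E(e_n-e_n^\circ)^2\to0$ if and only if $\mathcal R_n(f)\to0$. If $M=0$ and $\mathbb E\nu=0$, then
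$$\mathbb Ee_{n+1}^2=\mathbb E\nu^2+\mathcal R_{n-1}(f).$$

*Proof.* With $F_n=\hat f_{n-1}(x_n)-f(x_n)$, the error dynamics are $e_{n+1}=Me_n+F_n-\nu_n$. By induction, $e_n$ is a function of $(\xi_i,\nu_i)_{i<n}$. Hence $x_n=\xi_n-e_n$, reduced modulo one, is uniform and independent of these variables and of $\nu_n$. So the training data has exactly the distribution studied in Sec. 2, and $\mathbb EF_n^2=\mathcal R_{n-1}(f)$.

The difference $z_n=e_n-e_n^\circ$ obeys $z_{n+1}=Mz_n+F_n$. Since $|M|<1$, we have $z_n\to0$ in $L^2$ if and only if $F_n\to0$ in $L^2$. The final identity follows from the independence of $F_n$ and $\nu_n$. ∎

For example, take uniform noise, $M=0$, $\alpha=1$ and $\lambda=2\bar e$. For the drift $f_\beta$ with $\beta<1/4$, the mean-square tracking error converges to twice the value achieved with a known model. With the last schedule of Ex. 2.11, it converges to the known-model value for every continuous periodic drift.

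## 4 Conclusions

We have determined how far the universality theorem for LACKI can be strengthened to mean-square consistency, for uniform inputs and admissible noise. With a fixed exponent and $\lambda=2\bar e$, the learnable bounded targets are exactly those with $\Phi_f\to0$. For polynomial noise tails, this excludes some Hölder functions. All continuous targets can be learned only if the exponent vanishes at a narrowly prescribed speed, and for polynomial noise tails this rules out polynomial rates at all non-constant Hölder targets.

Our lower bounds concern the rule of Def. 2.1 with deterministic parameters. They do not cover parameters chosen by validation, or a prior lower bound on the constant that grows with $n$. Future work could study these variants, as well as the thresholds that arise in closed loop with a deterministic reference.

## A Supplementaries

### A.1 Related work

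The use of the tail exponent $\eta$ for Lipschitz interpolation is due to Huang, Roberts and Calliess. For $\alpha$-Hölder targets and a known valid constant, they prove the uniform rate $(\log n/n)^{\alpha/(d+\alpha\eta)}$ [10, Thm. 7]. The case $\beta=\alpha$ of Thm. 2.7(B) has the same exponent, and we do not claim that exponent as new. Our upper bounds use their idea of finding nearby samples with almost extreme noise.

Minimum-norm interpolation of noisy data is known to be inconsistent in fixed dimension for Laplace kernels and in Sobolev spaces [11, 14]. Lem. 2.4(a) shares with that literature the idea of locating errors around isolated samples. In Sec. 2.3, however, the rule is given the correct noise bound and is not asked to interpolate. Its overfitting is caused by estimating the constant.

Consistent interpolating estimators have been obtained from singular kernels [3, 7] and from kernels with narrow spikes [9]. A sharp dependence on an exponent occurs for Nadaraya–Watson interpolators [1]. The last schedule of Ex. 2.11 is a further instance of consistent interpolation, obtained without changing the LACKI formula.

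Weak-type conditions on difference quotients, similar to (2), are studied in analysis [4]. Lems. A.1 and A.2 below are applications of the standard second moment method.

### A.2 Basic facts and derivations

Write $Z_i=(s_i,\nu_i)$.

**Lemma A.1 (Existence of a pair).** Let $E$ be a symmetric measurable relation with $\Pr[(Z_1,Z_2)\in E\mid Z_1]\le q$ almost surely. Let $N$ count the pairs $i<j\le n$ with $(Z_i,Z_j)\in E$, and let $\bar N=\mathbb EN$. Then
$$\Pr[N>0]\ge\frac{\bar N}{\bar N+1+2nq}.$$

*Proof.* In $\mathbb EN^2$, identical pairs contribute $\bar N$. Pairs sharing exactly one index contribute at most $2nq\bar N$, and disjoint pairs at most $\bar N^2$. By the Cauchy–Schwarz inequality, $\bar N^2\le\Pr[N>0]\,\mathbb EN^2$. ∎

**Lemma A.2 (Local configurations).** Let $\mu$ be uniform and $h_n\to0$. For each $n$, let $A_x\subseteq D_x\subseteq\mathfrak B(x,h_n)\times\mathbb R$ be jointly measurable families of sets with $\Pr[Z_1\in A_x]\ge c/n$ and $\Pr[Z_1\in D_x]\le C/n$ for all $x$. Let $G_n$ be the set of $x$ such that exactly one of $Z_1,\dots,Z_n$ lies in $D_x$, and that one lies in $A_x$. Then $\Pr[\mu(G_n)\ge c']\to1$ for some $c'>0$.

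*Proof.* Denote the two probabilities by $a_x$ and $b_x$. Then $\Pr[x\in G_n]=na_x(1-b_x)^{n-1}$, which for large $n$ is at least some constant $2c'>0$. If $\mathfrak d(x,x')>2h_n$, the sets $D_x$ and $D_{x'}$ are disjoint. Using $1-b_x-b_{x'}\le(1-b_x)(1-b_{x'})$, we get
$$\Pr[x,x'\in G_n]=n(n-1)a_xa_{x'}(1-b_x-b_{x'})^{n-2}\le\frac{\Pr[x\in G_n]\Pr[x'\in G_n]}{(1-C/n)^2}.$$
Integrating over $(x,x')$ gives $\operatorname{Var}\mu(G_n)\le O(1/n)+(4h_n)^d\to0$. Chebyshev's inequality completes the proof. ∎

**Lemma A.3 (Steep pairs of a cosine series).** Let $\mu$ be uniform and $f(x)=g(x_1)$, where $g(v)=\sum_ja_j\cos(2\pi m_jv)$, the $a_j>0$ are summable, and the $m_j$ are distinct positive integers. Fix $k$ and put $\delta_k=1/(2m_k)$. Suppose $\Lambda\ge1$ satisfies $\delta_k\le1/(4\Lambda^2)$ and $|g(v+z)-g(v)|\le\Lambda a_k$ for all $v$ and all $0\le z\le\delta_k$. Then
$$\Pr\Big[\mathfrak d(s_1,s_2)\le\delta_k,\ |y_1-y_2|\ge2\bar e+\frac{a_k}4\Big]\ge\frac{p(a_k/8)^2\,\delta_k^d}{4\Lambda^2}.$$

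*Proof.* For $z\in[\delta_k/2,\delta_k]$, Parseval's identity gives
$$\int_0^1|g(v+z)-g(v)|^2dv=2\sum_ja_j^2\sin^2(\pi m_jz)\ge a_k^2 .$$
The integrand is at most $\Lambda^2a_k^2$. So the set of $v\in[0,1]$ with $|g(v+z)-g(v)|\ge a_k/2$ has measure at least $3/(4\Lambda^2)$. Requiring $v\le1-z$ leaves measure at least $1/(2\Lambda^2)$.

Integrate over $z$, and note that each of the other $d-1$ coordinates of $s_1-s_2$ has modulus at most $\delta_k$ with probability at least $\delta_k$. This gives
$$\Pr\big[\mathfrak d(s_1,s_2)\le\delta_k,\ |f(s_1)-f(s_2)|\ge a_k/2\big]\ge\frac{\delta_k^d}{4\Lambda^2}.$$
Given such inputs, with probability at least $p(a_k/8)^2$ the noise is at least $\bar e-a_k/8$ at the larger value of $f$ and at most $-\bar e+a_k/8$ at the smaller. Then $|y_1-y_2|\ge2\bar e+a_k/4$. ∎
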